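\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}
\newcommand{\BEE}{\hat\theta_{\rm BEE}}
\newcommand{\DA}{\hat\theta_{\rm DA}}

\begin{document}

\title{\bf Asymptotically valid inference in multivariable Mendelian randomization with many exposures and overlapping cohorts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariable Mendelian randomization (MR) estimates the causal effects of several exposures from genetic summary statistics. Yang, Lorincz-Comi and Zhu studied the bias-corrected estimator MRBEE with $m$ weak instruments, cohorts of size at least $n$, and a fixed number $p$ of exposures, under the condition $m/n^2\to0$. This paper lets $p$ diverge. First, we show that MRBEE has a further bias, which reaches the order of its standard error when $p$ is of order $n/\sqrt{m+n}$. Second, we construct an adjusted estimator that is asymptotically normal and centered at the true effect, with a consistent standard error, whenever $p=o\{n^2/(m+n)\}$. It combines a degrees-of-freedom correction with a rescaling determined by the sample overlap. The cohorts may be arbitrary subsets of a pool of $O(n)$ individuals. The effects need not be sparse, and the summary statistics are not assumed to be normal or independent. A lower bound shows that the order $n^2/(m+n)$ cannot be improved, even with individual-level data. Our variance formula also contains a term that is missing from the earlier theory and is needed already for one exposure.
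\end{abstract}

\section{Introduction}

Mendelian randomization (MR) treats genetic variants as instrumental variables (IVs) for the effect of an exposure on an outcome. It is usually carried out with summary statistics from genome-wide association studies (GWAS). Because a variant often acts on many traits, multivariable MR models several exposures jointly \citep{burgess2015}. Biobanks now measure hundreds or thousands of molecular traits, each on its own subset of participants. An analysis may therefore involve many exposures, many weak IVs and a complicated pattern of sample overlap at once.

Weak IVs bias the standard inverse-variance weighted (IVW) estimate. For one exposure, \citet{zhao2020} and \citet{ye2021} gave estimators that remain asymptotically normal with many weak IVs. For several exposures and overlapping cohorts, \citet{yang2023} analyzed MR using a bias-corrected estimating equation (MRBEE). Their main result on it, Theorem 3, states that MRBEE has a centered normal limit if the number $p$ of exposures is fixed and $m/n^2\to0$, where $m$ is the number of IVs and $n$ is the smallest cohort size. \citet{wu2024} allow the exposures to have very different instrument strengths, for fixed $p$ and normal summary statistics that are independent across variants. Independence across variants also underlies the many-instrument results of \citet{tse2026}. \citet{schur2026} work with two independent individual-level samples and $m$ proportional to $n$, again with $p$ fixed.

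Less is known when $p$ grows. \citet{gold2020} and \citet{belloni2022} handle many endogenous regressors by assuming sparsity. Without sparsity, the solution of a general estimating equation can be noticeably biased once its dimension reaches $\sqrt n$. \citet{lin2024} showed that the jackknife extends this range to dimension $n^{2/3}$, up to logarithms. These three methods use individual-level data from a single sample.

Our first contribution is to determine how many exposures MRBEE can handle. Theorem \ref{thm1} gives its leading bias, which is of order $p(m+n)/n^2$. MRBEE is valid when $p=o(n/\sqrt{m+n})$ and in general not beyond. The same theorem corrects the asymptotic variance stated by \citet{yang2023} for cohorts that do not coincide.

Our second and main contribution is an estimator that is valid up to the square of this threshold. Theorems \ref{thm2} and \ref{thm3} replace the requirement ``$p$ fixed and $m/n^2\to0$'' by
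\[
p(m+n)/n^2\to0 .
\]
When $m$ is of order $n$, this permits $p=o(n)$, compared with $p=o(\sqrt n)$ for MRBEE. Theorem \ref{thm4} shows that the condition is necessary for any estimator of the effect vector to be uniformly consistent. We know of no earlier limit theorem for summary-data MR that covers this range.

Several ingredients come from earlier work. The degrees-of-freedom correction extends the $k$-class correction of \citet{nagar1959}; see also \citet{bellec2022} for such corrections in high-dimensional regression. Leave-one-out calculations leading to fixed-point equations are a standard device \citep{silverstein1995,elkaroui2013}. We treat bias and fluctuation separately, as \citet{koltchinskii2020} do for eigenvectors, and the martingale argument for the leading term is of the kind used by \citet{chao2012}. The new point is that one scalar correction cancels the noise-related bias for all overlap patterns simultaneously. What remains is a rescaling that depends only on the study design.

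Section 2 describes the model and the behavior of MRBEE. Section 3 presents the adjusted estimator, its standard error and the lower bound. Section 4 discusses limitations, and the Appendix contains all proofs.

\section{Mendelian Randomization with Many Exposures}

This section sets up the model and identifies the bias that MRBEE incurs as $p$ grows.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. Coordinates of $\mathbb R^{p+1}$ are indexed by $1,\dots,p,0$, with the outcome last. Subscripts $x$ and $y$ select the exposure and outcome blocks, so that $Q_{xx}$ is the upper left $p\times p$ block of a matrix $Q$. Limits are taken along an arbitrary sequence of models, in which everything except the constant $K$ below may vary. The relation $\asymp$ means equality up to positive factors depending only on $K$.

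\subsection{Mendelian randomization model}

For individuals $i=1,\dots,N$, the standardized genotypes $g_i\in\mathbb R^m$, exposures $x_i\in\mathbb R^p$ and outcome $y_i$ satisfy
\[
y_i=x_i^\top\theta+v_i,\qquad x_i=B^\top g_i+u_i .
\]
Correlation between $u_i$ and $v_i$ represents confounding. Put
\[
\Psi=B^\top B,\qquad \Gamma=(B,B\theta),\qquad \vartheta=(\theta^\top,-1)^\top,
\]
so that $\Gamma\vartheta=0$. The trait vector is $t_i=(x_i^\top,y_i)^\top=\Gamma^\top g_i+e_i$, where $e_i=(u_i^\top,\theta^\top u_i+v_i)^\top$. Its covariance matrix is denoted by $\Sigma$.

\subsection{GWAS summary data}

Trait $s$ is measured on a nonrandom cohort $S_s\subseteq\{1,\dots,N\}$. Let $n_s=|S_s|$, $n_{sk}=|S_s\cap S_k|$ and $n=\min_sn_s$. Define
\[
d_{is}=1\{i\in S_s\}/n_s,\qquad D_i=\diag(d_{i1},\dots,d_{ip},d_{i0}),\qquad z_i=D_it_i .
\]
Then $\sum_iD_i=I$ and $\|D_i\|\le1/n$. The GWAS estimates, defined as in \citet{yang2023}, and the trait cross-products are
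\[
\hat\Gamma=(\hat B,\hat\alpha)=\sum_{i=1}^Ng_iz_i^\top,\qquad \hat\Omega=\sum_{i=1}^Nz_iz_i^\top .
\]
The matrix $\Omega=\E\hat\Omega=\sum_iD_i\Sigma D_i$ has entries $n_{sk}\Sigma_{sk}/(n_sn_k)$. It is the error covariance matrix $\Sigma_{W_\beta\times w_\alpha}$ of \citet{yang2023}. We work with $\hat\Omega$ because it is the quantity recovered by their estimator based on null variants; see Section 3.2.

For $\kappa\ge0$, let
\begin{equation}
Q(\kappa)=\hat\Gamma^\top\hat\Gamma-(m-\kappa)\hat\Omega,\qquad
\tilde\theta(\kappa)=Q_{xx}(\kappa)^{-1}Q_{xy}(\kappa).\label{family}
\end{equation}
The IVW estimate is $\tilde\theta(m)$, and MRBEE is $\BEE=\tilde\theta(0)$.

\subsection{Asymptotic behavior of MRBEE}

\begin{condition}[Regularity conditions]\label{cond}
There is a constant $K\ge1$ such that:
\begin{itemize}
\item[(C1)] The $g_i$ are i.i.d. Their entries are independent, with mean zero, variance one and sub-Gaussian norm at most $K$.
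\item[(C2)] The vectors $(u_i^\top,v_i)^\top$ are i.i.d., centered and independent of the genotypes. Their projection on any unit vector has sub-Gaussian norm at most $K$ and variance at least $1/K$.
\item[(C3)] $B$ is nonrandom, the eigenvalues of $\Psi$ lie in $[1/K,K]$, and $\|\theta\|\le K$.
\item[(C4)] $N\le Kn$.
\end{itemize}
\end{condition}

Conditions (C1)--(C3) are dimension-free versions of those of \citet{yang2023}. Condition (C4) is additional. It holds for a bounded number of cohorts of comparable size, and for any number of cohorts that each cover a fixed fraction of one biobank.

Two quantities govern the results:
\[
\epsilon=\frac{\sqrt{m+n}}{n},\qquad \delta=\sqrt p\,\epsilon .
\]
They are the orders of the error in one coordinate and in the whole vector. We make inference on $a^\top\theta$ for a nonrandom unit vector $a\in\mathbb R^p$. With $h=(a^\top\Psi^{-1},0)^\top$, define
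\begin{equation}
\sigma_a^2=\big(a^\top\Psi^{-1}a+m\,h^\top\Omega h\big)\,\vartheta^\top\Omega\vartheta+m(h^\top\Omega\vartheta)^2
+\sum_{i=1}^N\Big\{\sum_{s=1}^pa_s\theta_s(d_{is}-d_{i0})\Big\}^2.\label{sigma}
\end{equation}
The eigenvalues of $\Sigma$, and hence those of $n\Omega$, are $\asymp1$. The last term of (\ref{sigma}) is $O(1/n)$. Therefore $\sigma_a\asymp\epsilon$. For the normal limits we assume that no single variant dominates:
\begin{equation}
\|B\Psi^{-1}a\|_\infty\to0.\label{deloc}
\end{equation}
The random effects model of \citet{yang2023} is covered by conditioning on $B$. Indeed, suppose the rows of $\sqrt mB$ are independent centered sub-Gaussian vectors with a common well-conditioned covariance matrix, and $p/m\to0$. Then the bounds on $\Psi$ hold with probability tending to one, and (\ref{deloc}) holds in probability.

\begin{theorem}\label{thm1}
Suppose Condition \ref{cond} and (\ref{deloc}) hold and $\delta\to0$. Let $\pi_s=\sum_{k=1}^pn_{sk}/(n_sn_k)$ and
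\[
b=\{p+m\,\tr(\Psi^{-1}\Omega_{xx})\}\,\Psi^{-1}(\Omega_{xx}\theta-\Omega_{xy})+\diag(\pi_1-\pi_0,\dots,\pi_p-\pi_0)\,\theta .
\]
Then $\|b\|=O(\delta^2)$, and
\begin{enumerate}
\item[(i)] if $p\epsilon\to0$, then $a^\top(\BEE-\theta)/\sigma_a\toD\mathcal N(0,1)$;
\item[(ii)] if $p\epsilon=O(1)$, then $a^\top(\BEE-\theta-b)/\sigma_a\toD\mathcal N(0,1)$;
\item[(iii)] if $p\epsilon\to\infty$ and $\liminf|a^\top b|/\delta^2>0$, then $|a^\top(\BEE-\theta)|/\sigma_a\to\infty$ in probability.
\end{enumerate}
\end{theorem}

The ratio of bias to standard error is thus of order up to $\delta^2/\epsilon=p\epsilon$, and this order is attained. For example, if all cohorts coincide, $b$ equals $-\Psi^{-1}{\rm cov}(u_i,v_i)$ times a scalar of order $\delta^2$. The condition on $b$ in (iii) then holds whenever $a^\top\Psi^{-1}{\rm cov}(u_i,v_i)$ stays away from zero.

For fixed $p$, the first two terms of (\ref{sigma}) give the three variances in Theorem 3 of \citet{yang2023}. The last term does not appear there. It vanishes when all cohorts coincide, but not in general. Take $p=1$, two disjoint cohorts of size $n$, and $m/n\to0$. Then
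\[
n\sigma_a^2=\frac{\Sigma_{yy}+\theta^2\Sigma_{xx}}{\Psi}+2\theta^2+o(1),
\]
whereas their Theorem 3(i) gives only the first term. Using $\Omega$ in place of $\hat\Omega$ makes no difference in this example, because $m(\hat\Omega-\Omega)=O_P(m/n^{3/2})=o_P(\epsilon)$. The discrepancy arises because, given $B$, the errors at different variants have small covariances that accumulate in the direction of $B$. For a fixed number of IVs, this effect is behind the difference between the two-sample estimators compared by \citet{inoue2010}.

\section{Dimension-adjusted Estimating Equation}

The expansion behind Theorem \ref{thm1} has a remainder of order $\delta^3$, which can be much larger than $\epsilon$. It therefore does not justify simply subtracting an estimate of $b$. In this section we remove the higher-order bias as well, by solving two fixed-point equations.

\subsection{Estimation of causal effect}

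The first equation selects $\kappa$ in (\ref{family}). If $Q_{xx}(0)$ is positive definite, let $\hat\kappa$ solve
\begin{equation}
\kappa=\phi(\kappa),\qquad \phi(\kappa)=\tr\{Q_{xx}(\kappa)^{-1}\hat B^\top\hat B\}.\label{kappa}
\end{equation}
The function $\phi$ is continuous, positive and nonincreasing, and $\phi(m)=p\le m$. So the root is unique, lies in $[0,m]$, and can be found by bisection.

The second equation involves only the design:
\begin{equation}
\lambda_s=\sum_{i=1}^N\frac{d_{is}}{1+\sum_{k=1}^pd_{ik}/\lambda_k},\qquad s=0,1,\dots,p.\label{lambda}
\end{equation}
Call the right side $T(\lambda)$. If $p/n\le1/8$, then $T$ maps $[1/2,2]^{p+1}$ into $[1-2p/n,1]^{p+1}$, with Lipschitz constant at most $4p/n\le1/2$ in $\|\cdot\|_\infty$. Hence it has a unique fixed point $\lambda$ in this cube, to which iteration converges. The \emph{dimension-adjusted estimate} is
\begin{equation}
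\DA=L\,\tilde\theta(\hat\kappa),\qquad L=\diag(\lambda_1/\lambda_0,\dots,\lambda_p/\lambda_0).\label{DA}
\end{equation}
We set $\DA=0$ if $Q_{xx}(0)$ is not positive definite. When all exposures come from one cohort, (\ref{lambda}) can be solved explicitly:
\[
\DA=\frac{1-p/n_1}{1-p\,n_{01}/(n_0n_1)}\;\tilde\theta(\hat\kappa).
\]

\begin{theorem}\label{thm2}
Suppose Condition \ref{cond} holds and $\epsilon\to0$.
\begin{enumerate}
\item[(i)] There is $\delta_0>0$, depending only on $K$, such that if $\delta\le\delta_0$, then
\[
a^\top(\DA-\theta)=-h^\top Q(0)\vartheta+O_P(\delta\epsilon)=O_P(\epsilon),\qquad \|\DA-\theta\|=O_P(\delta).
\]
\item[(ii)] If $p(m+n)/n^2\to0$ and (\ref{deloc}) holds, then
\[
a^\top(\DA-\theta)/\sigma_a\toD\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

Theorem \ref{thm2} is the main result. In the terminology of \citet{yang2023}, $a^\top\DA$ is strongly asymptotically unbiased. For fixed $p$, the growth condition in (ii) reduces to theirs, and their three regimes for $m/n$ are covered by one statement. No logarithmic factor is lost. The asymptotic variance is the same as in Theorem \ref{thm1}, so the adjustment costs nothing where MRBEE is already valid. If $m=o(n)$, the growth condition holds for every $p\le m$.

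The two equations have the following origin. Each individual affects the estimating equation directly, and also through its influence on the solution. One part of this feedback is proportional to $\kappa-\phi(\kappa)$, whichever cohorts the individual belongs to, and (\ref{kappa}) removes it. The other part multiplies the contribution of individual $i$ by approximately $(1+\sum_kd_{ik}/\lambda_k)^{-1}$. This shrinks trait $s$ by the factor $\lambda_s$, which $L$ undoes. The rescaling cannot be omitted: with disjoint exposure and outcome cohorts, $\tilde\theta(\hat\kappa)$ is centered at $\theta/(1-p/n_1)$.

In general, (\ref{lambda}) requires the number of individuals with each membership pattern. Substituting $\lambda_k=1+O(p/n)$ into its right side gives
\begin{equation}
\lambda_s=1-\pi_s+O(p^2/n^2),\label{lamexp}
\end{equation}
uniformly in $s$. If $p=o(n^{3/4})$, the error is $o(\epsilon)$. In that range Theorem \ref{thm2}(ii) also holds with $1-\pi_s$ in place of $\lambda_s$, and pairwise overlap counts suffice.

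\subsection{Estimation of standard error and bias-correction terms}

Let $\hat h=(a^\top Q_{xx}(\hat\kappa)^{-1},0)^\top$ and $\hat\vartheta=(\DA^\top,-1)^\top$. We estimate (\ref{sigma}) by
\[
\hat\sigma_a^2=\|\hat\Gamma\hat h\|^2\,\hat\vartheta^\top\hat\Omega\hat\vartheta+m(\hat h^\top\hat\Omega\hat\vartheta)^2
+\sum_{i=1}^N\Big\{\sum_{s=1}^pa_s\hat\theta_{{\rm DA},s}(d_{is}-d_{i0})\Big\}^2 .
\]
The last term depends on the design only through the counts $n_{sk}$.

If $\hat\Omega$ is not reported, it can be estimated from null variants, as in \citet{zhu2015} and \citet{yang2023}. Suppose that $M$ further variants $g^*_{ij}$ satisfy (C1) and are independent of all the $(g_i,u_i,v_i)$. Their GWAS estimates are $\hat\gamma_j^*=\sum_ig_{ij}^*z_i$, and we put $\hat\Omega_M=M^{-1}\sum_{j=1}^M\hat\gamma_j^*\hat\gamma_j^{*\top}$.

\begin{theorem}\label{thm3}
Under the conditions of Theorem \ref{thm2}(ii), $\hat\sigma_a^2/\sigma_a^2=1+O_P(\delta)$ and
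\[
a^\top(\DA-\theta)/\hat\sigma_a\toD\mathcal N(0,1).
\]
This limit still holds if $\hat\Omega$ is replaced everywhere by $\hat\Omega_M$, provided that $p/M\to0$ and $pm^2/\{M(m+n)\}\to0$.
\end{theorem}

Thus $a^\top\DA\pm1.96\,\hat\sigma_a$ is an asymptotic 95\% confidence interval that uses only summary statistics and overlap counts.

\subsection{Limit on the number of exposures}

We now ask whether another method could handle more exposures. For one exposure, an impossibility result with many weak IVs was given by \citet{mikusheva2022}. The following bound tracks $p$. Its second part uses a mixture argument of the type in \citet{cai2017}.

\begin{theorem}\label{thm4}
Let $K\ge32$, $m\ge100$ and $2\le p\le m/4$. Fix a genotype distribution satisfying (C1) and cohorts satisfying (C4). There is $c>0$, depending only on $K$, such that every estimator $\bar\theta$ based on the complete data $(g_i,x_i,y_i)_{i\le N}$ satisfies
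\begin{enumerate}
\item[(i)] $\sup\E\min(1,\|\bar\theta-\theta\|^2)\ge c\min(1,\delta^2)$;
\item[(ii)] $\sup\Pr\{|\bar\theta_1-\theta_1|\ge c\min(1,\delta\epsilon)\}\ge1/4$.
\end{enumerate}
The suprema are over all models satisfying (C2) and (C3).
\end{theorem}

By (i), the condition $\delta\to0$ of Theorem \ref{thm2}(ii) is necessary for uniformly consistent estimation of $\theta$. By (ii), if $\epsilon\to0$ and $\delta\to\infty$, then even a single coordinate cannot be estimated uniformly at the rate $\epsilon$. Theorem \ref{thm2}(i) attains that rate for $\delta\le\delta_0$. In both senses, the critical order of $p$ is $n^2/(m+n)$.

\section{Discussion}

MRBEE removes the bias caused by the number of IVs but leaves a bias caused by the number of exposures. Equations (\ref{kappa}) and (\ref{lambda}) remove the latter throughout the range in which the effect vector can be estimated consistently. They require no tuning parameter and no sample splitting.

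The results assume independent, valid IVs that were not selected using the same data. They also assume that $\Psi$ is well-conditioned, so they do not contain the fixed-$p$ theory of \citet{wu2024} for unequal instrument strengths. The lower bound concerns rates, and we do not claim that $\sigma_a^2$ is the smallest possible variance. When $\delta$ stays bounded away from zero and below $\delta_0$, we obtain a rate but no limiting distribution. Finite-sample performance has not been studied here.

\appendix
\section{Proof}

Except in the proof of Theorem \ref{thm4}, we assume Condition \ref{cond}, $\epsilon\to0$ and $\delta\le\delta_0\le1/4$. Constants $C$ depend only on $K$, and $\delta_0$ is decreased finitely many times. Put
\[
\mu=\sqrt n\,\epsilon\ge1,\qquad \rho=\sqrt p\,\mu/n=\delta/\sqrt n,\qquad \Phi=\Gamma^\top\Gamma,\qquad \eta_i=\|g_i\|^2-m .
\]
We use the following relations without comment:
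\begin{gather*}
n^{-1/2}\le\epsilon\le\delta,\qquad \sqrt m/n\le\epsilon,\qquad p\le\epsilon^{-2},\qquad \mu/n\le\epsilon^2,\\
p\mu^2/n=\delta^2,\qquad \rho\mu=\delta\epsilon,\qquad p\epsilon/n\le\rho .
\end{gather*}
For a random scalar, vector or matrix $X$, the notation $X=O_*(\tau)$ means that for every fixed $q\ge2$, $(\E\|X\|^q)^{1/q}\le C_q\tau$ eventually, with $C_q$ depending only on $q$ and $K$. All such bounds are uniform in the indices and unit vectors involved. By H\"older's inequality they can be multiplied. An event is \emph{rare} if its probability is $O(\epsilon^k)$ for every fixed $k$. Its indicator is then $O_*(\epsilon^k)$ for every $k$, and so absorbs any fixed power of $p$.

\subsection{Preliminary lemmas}

\begin{lemma}[Standard moment bounds]\label{Lstd}
Let $q\ge2$.
\begin{itemize}
\item[(I)] A sum of $N$ independent centered variables with sub-exponential norms at most $\tau$ has $L^q$ norm at most $C\tau(\sqrt{Nq}+q)$.
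\item[(II)] If an $N\times k$ matrix has independent centered rows with sub-Gaussian norms at most $\tau$, its operator norm has $L^q$ norm at most $C\tau\sqrt{N+k+q}$.
\item[(III)] For a nonrandom matrix $A$ of the appropriate size, $g_i^\top Ag_i-\tr A$ and $e_i^\top Ag_i$ have $L^q$ norms at most $C_q\|A\|_F$.
\item[(IV)] If $F$ is a real function of the $N$ individuals and $F^{(i)}$ does not depend on individual $i$, then $\|F-\E F\|_{L^q}\le C_q(\sum_i\|F-F^{(i)}\|_{L^q}^2)^{1/2}$.
\end{itemize}
\end{lemma}

Parts (I), (II) and the first half of (III) are the moment forms of Bernstein's inequality, the net bound for random matrices and the Hanson--Wright inequality \citep[Sections 2.8, 4.4 and 6.2]{vershynin2018}. For the second half of (III), condition on $g_i$ and note that $\|Ag_i\|$ has $L^q$ norm at most $C_q\|A\|_F$. Part (IV) follows from the inequalities of Burkholder \citep[Theorem 2.10]{hall1980} and Minkowski, because the $i$th martingale difference of $F$ equals that of $F-F^{(i)}$.

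\begin{lemma}[Fourth moments]\label{Lfour}
For nonrandom $k_1,k_2\in\mathbb R^{p+1}$, let $\ell_1=\Gamma D_ik_1$ and $\ell_2=\Gamma D_ik_2$. Then
\[
\E\{(z_i^\top k_1)(z_i^\top k_2)g_ig_i^\top\}=(k_1^\top D_i\Sigma D_ik_2)I_m+\ell_1\ell_2^\top+\ell_2\ell_1^\top+\diag_j\{(\E g_{ij}^4-3)\ell_{1j}\ell_{2j}\}.
\]
In particular, $|\E\{\eta_i(z_i^\top k_1)(z_i^\top k_2)\}|\le C\|k_1\|\|k_2\|/n^2$.
\end{lemma}

\begin{proof}
Expand $z_i^\top k_1=g_i^\top\ell_1+e_i^\top D_ik_1$, and similarly for $k_2$. The terms linear in $e_i$ have mean zero, and the others are evaluated using the independence of the entries of $g_i$. The second claim follows by taking the trace.
\end{proof}

\subsection{Specific lemmas}

\begin{lemma}[Norm bounds]\label{Lnorm}
For a nonrandom unit vector $\ell\in\mathbb R^m$,
\[
\hat\Gamma=O_*(\mu),\qquad \hat\Gamma^\top\ell=O_*(1),\qquad n(\hat\Omega-\Omega)=O_*(\delta),\qquad Q(0)-\Phi=O_*(\delta).
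\]
Outside a rare event, $n\|\hat\Omega\|\le C$ and $\|Q(0)-\Phi\|\le C\sqrt\delta$. The same statements hold when the statistics are computed with one individual deleted.
\end{lemma}

\begin{proof}
Let $G$ and $Z$ have rows $g_i^\top$ and $z_i^\top$, so that $\hat\Gamma=G^\top Z$. For $2\le q\le n$, Lemma \ref{Lstd}(II) bounds the $L^{2q}$ norms of $\|G\|$, $\|G\ell\|$ and $\|Z\|$ by $C\sqrt{m+n}$, $C\sqrt n$ and $C/\sqrt n$. This gives the first two claims.

Write $Q(0)=U+\sum_i\eta_iz_iz_i^\top$, where $U=\sum_{i\ne j}(g_i^\top g_j)z_iz_j^\top$. Define the centered vectors $X_i(k)=g_iz_i^\top k-\Gamma D_ik$. Then
\begin{align}
k_1^\top(U-\Phi)k_2={}&\sum_{i\ne j}X_i(k_1)^\top X_j(k_2)-\sum_ik_1^\top D_i\Phi D_ik_2\notag\\
&+\sum_iX_i(k_1)^\top\Gamma(I-D_i)k_2+\sum_iX_i(k_2)^\top\Gamma(I-D_i)k_1.\label{hoeff}
\end{align}
Let $k_1,k_2$ be unit vectors and $2\le q\le n$. Every unit projection of $X_i(k_1)$ has sub-exponential norm at most $C/n$. So the last two sums have $L^q$ norm at most $C\sqrt{q/n}$. The nonrandom sum is $O(1/n)$.

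The double sum is four times the average, over all subsets $J\subseteq\{1,\dots,N\}$, of
\[
\Big\{\sum_{i\in J}X_i(k_1)\Big\}^\top\Big\{\sum_{j\notin J}X_j(k_2)\Big\}.
\]
The second factor has norm at most $\|G\|\|Z\|+C$, whose $L^q$ norm is at most $C\mu$. Conditioning on this factor and applying Lemma \ref{Lstd}(I) bounds the $L^q$ norm of the product by $C\mu\sqrt{q/n}=C\epsilon\sqrt q$. Thus (\ref{hoeff}) has $L^q$ norm at most $C\epsilon\sqrt q$, with $C$ free of $q$. By Lemma \ref{Lstd}(I), so does $nk_1^\top(\hat\Omega-\Omega)k_2$.

Take a $1/4$-net of the unit sphere with at most $9^{p+1}$ points. For $p+1\le q\le n$, it follows that $\|U-\Phi\|$ and $n\|\hat\Omega-\Omega\|$ have $L^q$ norm at most $C\epsilon\sqrt q$. Hence both are $O_*(\delta)$. Markov's inequality with $q=p+1+1/\epsilon$ shows that both are at most $C(\delta+\sqrt\epsilon)\le C\sqrt\delta$ outside a rare event.

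For the diagonal part, $|\eta_i|\le\sqrt{mp}+\eta_i^2/\sqrt{mp}$ gives
\[
\Big\|\sum_i\eta_iz_iz_i^\top\Big\|\le\sqrt{mp}\,\|\hat\Omega\|+\frac1{\sqrt{mp}}\sum_i\eta_i^2\|z_i\|^2 .
\]
The last sum has independent $O_*(mp/n^2)$ terms. Its mean is $O(mp/n)$, and its deviation from the mean is $O_*(mp/n^{3/2})$. The right side is therefore $O_*(\delta)$, and it is at most $C\delta$ outside a rare event.

Deleting individual $i$ amounts to replacing $D_i$ by zero. The same argument applies, with centers $(I-D_i)\Phi(I-D_i)=\Phi+O(1/n)$ and $\Omega-D_i\Sigma D_i=\Omega+O(1/n^2)$.
\end{proof}

To take expectations of inverses, we truncate. Let
\[
\check Q(\kappa)=\Phi+\{Q(\kappa)-\Phi\}\min\Big\{1,\frac1{2K\|Q(\kappa)-\Phi\|}\Big\}.
\]
This is a 2-Lipschitz function of $Q(\kappa)$ in operator norm. Let $R(\kappa)$ be the $(p+1)\times(p+1)$ matrix with upper left block $\check Q_{xx}(\kappa)^{-1}$ and zeros elsewhere, so that $0\preceq R(\kappa)\preceq2KI$. Put $\check\phi(\kappa)=\tr\{R(\kappa)\hat\Gamma^\top\hat\Gamma\}$. The function $\E\check\phi$ is continuous on $[0,\infty)$ with values in $[0,Cp\mu^2]$. Hence there is a nonrandom $\kappa_*$ with
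\[
\kappa_*=\E\check\phi(\kappa_*),\qquad 0\le\kappa_*\le Cn\delta^2 .
\]
From now on, $Q$, $\check Q$, $R$ and $\check\phi$ without an argument are evaluated at $\kappa_*$. By Lemma \ref{Lnorm}, $Q-\Phi=O_*(\delta)$. If $\delta_0$ is small, then $\check Q=Q$ outside a rare event. Both facts also hold with one individual deleted.

Let $\iota_s$ be the $s$th coordinate vector of $\mathbb R^{p+1}$. We treat two kinds of random vector together:
\begin{equation}
f=\vartheta-R\check Q\vartheta=:(\check\theta^\top,-1)^\top\qquad\text{or}\qquad f=R\iota_s\quad(1\le s\le p).\label{fdef}
\end{equation}
In both cases $\|f\|\le C$, and $f$ is a Lipschitz function of $Q$. Moreover, the last coordinate of $f$ and the vector $(\check Qf)_x$ are nonrandom. The latter is $0$ in the first case and $(\iota_s)_x$ in the second. Put $w=\hat\Gamma f$.

Fix an individual $i$ and drop its index. A prime marks a statistic computed without this individual, with $\kappa_*$ and the other $D_j$ unchanged. With $\zeta=\hat\Gamma'^\top g$,
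\[
\Delta:=Q-Q'=\zeta z^\top+z\zeta^\top+(\kappa_*+\eta)zz^\top .
\]
Define the scalars
\[
r=z^\top f,\qquad \chi=\zeta^\top f+(\kappa_*+\eta)r,\qquad r_0=z^\top f',\qquad \chi_0=\zeta^\top f'=g^\top w' .
\]
Then $\Delta f=\zeta r+z\chi$. Also $\chi=g^\top w-(m-\kappa_*)r$. Restoring the index gives the exact identities
\begin{equation}
Qf=\sum_iz_i\chi_i,\qquad w=\sum_ig_ir_i.\label{exact}
\end{equation}

\begin{lemma}[Effect of one individual]\label{Lone}
For either choice in (\ref{fdef}),
\begin{gather}
f-f'=-R'(\zeta r+z\chi)+O_*(\epsilon\mu/n),\label{loo}\\
r_0=O_*(1/n),\quad \chi_0=O_*(\mu),\quad r-r_0=O_*(\delta^2/n),\quad \chi-\chi_0=O_*(\delta\mu).\label{rough}
\end{gather}
For nonrandom unit vectors $k$ and $\ell$,
\begin{equation}
k^\top(f-f')=O_*(\mu/n),\quad \ell^\top(w-w')=O_*(\mu/n),\quad \ell^\top(w'-\E w)=O_*(\epsilon).\label{conc}
\end{equation}
\end{lemma}

\begin{proof}
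Let $k$ be any function of the other individuals. Conditionally on them, $k^\top z$ and $k^\top\zeta$ have sub-Gaussian norms at most $C\|k\|/n$ and $C\|\hat\Gamma'\|\|k\|$. Hence
\begin{equation}
k=O_*(\tau)\quad\Longrightarrow\quad k^\top z=O_*(\tau/n),\quad k^\top\zeta=O_*(\tau\mu).\label{proj}
\end{equation}
This gives the bounds on $r_0$ and $\chi_0$. It also gives $z=O_*(\sqrt p/n)$ and $\zeta=O_*(\sqrt p\,\mu)$. Since $\eta=O_*(\sqrt m)$, we have $(\kappa_*+\eta)/n=O_*(\delta)$ and $\Delta=O_*(p\mu/n)$.

When neither $Q$ nor $Q'$ is truncated, $(Qf)_x=(Q'f')_x$, and $f-f'$ has last coordinate zero. Therefore
\[
f-f'=-R'\Delta f=-R\Delta f' .
\]
On the whole sample space, each of these three vectors has norm at most $C\|\Delta\|$. Truncation is rare, so the equalities hold everywhere up to $O_*(\epsilon\mu/n)$. The first equality gives (\ref{loo}). For the second, $\Delta f'=\zeta r_0+z\{\chi_0+(\kappa_*+\eta)r_0\}=O_*(\rho)$, so $f-f'=O_*(\rho)$. Since $\sqrt p\,\rho\le\delta^2$, the Cauchy--Schwarz inequality gives the rest of (\ref{rough}).

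By (\ref{loo}), (\ref{rough}) and (\ref{proj}), $k^\top(f-f')=O_*(\mu/n)$ for any function $k=O_*(1)$ of the other individuals. Apply this with $k=\hat\Gamma'^\top\ell$ in
\[
\ell^\top(w-w')=(\ell^\top g)r+(\hat\Gamma'^\top\ell)^\top(f-f')
\]
to obtain the second bound in (\ref{conc}). Lemma \ref{Lstd}(IV) then gives $\ell^\top(w-\E w)=O_*(\epsilon)$, and the third bound follows.
\end{proof}

Three quadratic forms describe the feedback from individual $i$:
\[
A_1=\zeta^\top R'\zeta,\qquad A_2=z^\top R'\zeta,\qquad A_3=z^\top R'z .
\]
Let $\bar A_3$ be the conditional expectation of $A_3$ given $e_i$ and the other individuals. For $1\le s\le p$, let $\tau_s=\E\{(\Gamma\iota_s)^\top\hat\Gamma R\iota_s\}$. By Lemma \ref{Lnorm}, $|\tau_s|\le C$.

\begin{lemma}[Concentration of the quadratic forms]\label{Lquad}
We have $\check\phi=\kappa_*+O_*(n\delta\epsilon)$, $\bar A_3=O_*(p/n^2)$, and
\[
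A_1=\kappa_*+O_*(n\delta\epsilon),\qquad A_2=\sum_{s=1}^pd_{is}\tau_s+O_*(\rho),\qquad A_3=\bar A_3+O_*(\sqrt p/n^2).
\]
\end{lemma}

\begin{proof}
The bounds on $z$ and $\zeta$ give $A_2=O_*(p\mu/n)$ and $A_3,\bar A_3=O_*(p/n^2)$. Now
\[
\check\phi-\check\phi'=\tr\{(R-R')\hat\Gamma^\top\hat\Gamma\}+2A_2+\|g\|^2A_3 .
\]
We always have $\|R-R'\|\le C\|\Delta\|$. Outside a rare event, $R-R'=-R\Delta R'$ has rank at most two, and on that event its rank is at most $p$. Hence $\check\phi-\check\phi'=O_*(p\mu^3/n)$. By Lemma \ref{Lstd}(IV), $\check\phi-\kappa_*$ and $\check\phi'-\kappa_*$ are both $O_*(p\mu^3/\sqrt n)=O_*(n\delta^2\epsilon)$.

Next apply Lemma \ref{Lstd}(III) conditionally on the other individuals, using $z=D_i(\Gamma^\top g+e)$. The matrices $\hat\Gamma'R'\hat\Gamma'^\top$, $D_iR'\hat\Gamma'^\top$ and $D_iR'D_i$ have rank at most $p$. Their Frobenius norms are thus $O_*(\sqrt p\,\mu^2)$, $O_*(\rho)$ and $O(\sqrt p/n^2)$. This proves the claim for $A_3$, and gives
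\[
A_1=\check\phi'+O_*(\sqrt p\,\mu^2),\qquad A_2=\sum_{s=1}^pd_{is}(\Gamma\iota_s)^\top\hat\Gamma'R'\iota_s+O_*(\rho).
\]
The claim for $A_1$ follows because $\sqrt p\,\mu^2=n\delta\epsilon$. By (\ref{conc}) with $f=R\iota_s$, we have $(\Gamma\iota_s)^\top\hat\Gamma'R'\iota_s=\tau_s+O_*(\epsilon)$. The resulting error in $A_2$ is $O_*(p\epsilon/n)=O_*(\rho)$.
\end{proof}

The next lemma is the central step.

\begin{lemma}[Bias after rescaling]\label{Lbias}
$\|L\,\E\check\theta-\theta\|=O(\delta\epsilon)$.
\end{lemma}

\begin{proof}
Put $\omega_i=(1+\sum_{s=1}^pd_{is}\tau_s)^{-1}$. The sum is $O(p/n)=O(\delta^2)$, so $\omega_i\in[1/2,2]$ if $\delta_0$ is small. Let $\bar\Lambda=\sum_i\omega_iD_i$. Its diagonal entries $\bar\lambda_s$ also lie in $[1/2,2]$.

\emph{Step 1: the contribution of one individual.} Take either $f$ in (\ref{fdef}). Multiplying (\ref{loo}) by $\zeta^\top$ and by $z^\top$ gives
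\begin{align*}
(1+A_2)\chi&=\chi_0+\eta r+(\kappa_*-A_1)r+O_*(\delta\epsilon),\\
(1+A_2)r&=r_0-A_3\chi+O_*(\rho/n).
\end{align*}
By Lemma \ref{Lquad} and (\ref{rough}), replacing $1+A_2$ by $1/\omega_i$ changes each line by no more than its error term. The choice of $\kappa_*$ ensures that $(\kappa_*-A_1)r=O_*(\delta\epsilon)$. Also $\eta(r-r_0)=O_*(\delta^2\epsilon)$. Hence
\begin{equation}
\chi=\omega_i(\chi_0+\eta r_0)+O_*(\delta\epsilon).\label{chi}
\end{equation}
In particular $\chi=\omega_i\chi_0+O_*(\epsilon)$. It follows that
\[
A_3\chi-\omega_i\bar A_3\chi_0=O_*(\sqrt p\,\mu/n^2+p\epsilon/n^2)=O_*(\rho/n),
\]
and therefore
\begin{equation}
r=\omega_ir_0-\omega_i^2\bar A_3\chi_0+O_*(\rho/n).\label{r}
\end{equation}

\emph{Step 2: two equations for the means.} Let $k$ be a nonrandom unit vector. Integrating over individual $i$ and using (\ref{conc}) and Lemma \ref{Lfour},
\begin{align*}
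\E\{(k^\top z)\chi_0\}&=(\Gamma D_ik)^\top\E w'=(\Gamma D_ik)^\top\E w+O(\mu/n^2),\\
\E\{(k^\top z)\eta r_0\}&=O(1/n^2).
\end{align*}
Insert (\ref{chi}) in the first identity of (\ref{exact}). Each of the $N$ remainders contributes $O(\delta\epsilon/n)$ to $\E(k^\top Qf)$. The bounds are uniform in $k$, so in Euclidean norm
\begin{equation}
\E(Qf)=\bar\Lambda\Gamma^\top\E w+O(\delta\epsilon).\label{mean1}
\end{equation}
Similarly, let $\ell$ be a nonrandom unit vector. Since $\bar A_3$ and $w'$ do not depend on $g$, (\ref{conc}) gives
\begin{align*}
\E\{(\ell^\top g)r_0\}&=\ell^\top\Gamma D_i\E f'=\ell^\top\Gamma D_i\E f+O(\mu/n^2),\\
\E\{(\ell^\top g)\bar A_3\chi_0\}&=\E(\bar A_3\,\ell^\top w')=(\E\bar A_3)\,\ell^\top\E w+O(p\epsilon/n^2).
\end{align*}
Insert (\ref{r}) in the second identity of (\ref{exact}). The total error is $O(\rho)$. With the scalar $\gamma=\sum_i\omega_i^2\E\bar A_{3i}=O(p/n)$, we obtain
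\begin{equation}
(1+\gamma)\E w=\Gamma\bar\Lambda\,\E f+O(\delta\epsilon).\label{mean2}
\end{equation}

\emph{Step 3: identification of the weights.} Truncation is rare, so $\E(Qf)_x=(\check Qf)_x+O(\epsilon^2)$. For $f=R\iota_s$, coordinate $s$ of (\ref{mean1}) therefore reads $1=\bar\lambda_s\tau_s+O(\delta\epsilon)$. Substituting $\tau_s=1/\bar\lambda_s+O(\delta\epsilon)$ into $\omega_i$ shows that $\|\bar\lambda-T(\bar\lambda)\|_\infty=O(\delta\epsilon)$. Since $T$ has Lipschitz constant at most $1/2$,
\[
\|\bar\lambda-\lambda\|_\infty=O(\delta\epsilon).
\]

\emph{Step 4: conclusion.} For $f=(\check\theta^\top,-1)^\top$, the first $p$ coordinates of (\ref{mean1}) give $B^\top\E w=O(\delta\epsilon)$. Multiplying (\ref{mean2}) by $B^\top$ then gives
\[
\Psi\big(\bar\Lambda_{xx}\E\check\theta-\bar\lambda_0\theta\big)=O(\delta\epsilon).
\]
The lemma follows from (C3) and Step 3.
\end{proof}

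\begin{lemma}[Linear expansion]\label{Llin}
We have $\check\theta-\theta=O_*(\delta)$ and
\[
a^\top(L\check\theta-\theta)=-h^\top Q(0)\vartheta+O_*(\delta\epsilon).
\]
\end{lemma}

\begin{proof}
Take $f=(\check\theta^\top,-1)^\top$. Since $\Phi\vartheta=0$, we have $f-\vartheta=-R(\check Q-\Phi)\vartheta=O_*(\delta)$. Likewise $f'-\vartheta=O_*(\delta)$. By (\ref{rough}) and (\ref{proj}),
\[
r=z^\top\vartheta+O_*(\delta/n),\qquad \chi=\zeta^\top\vartheta+O_*(\delta\mu).
\]
Let $k=(a^\top L,0)^\top$. As $\|L-I\|=O(\delta^2)$, we have $R'k=h+O_*(\delta)$. So (\ref{loo}) and (\ref{proj}) give
\[
k^\top(f-f')=-(h^\top\zeta)(z^\top\vartheta)-(h^\top z)(\zeta^\top\vartheta)+O_*(\delta\mu/n).
\]
On the other hand,
\[
h^\top\{Q(0)-Q'(0)\}\vartheta=(h^\top\zeta)(z^\top\vartheta)+(h^\top z)(\zeta^\top\vartheta)+O_*(\sqrt m/n^2).
\]
Thus deleting one individual changes $F=a^\top L\check\theta+h^\top Q(0)\vartheta$ by $O_*(\delta\mu/n)$. Lemma \ref{Lstd}(IV) gives $F=\E F+O_*(\delta\epsilon)$. By (\ref{hoeff}) and Lemma \ref{Lfour}, $\E h^\top Q(0)\vartheta=O(1/n)$. Hence $\E F=a^\top\theta+O(\delta\epsilon)$ by Lemma \ref{Lbias}.
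\end{proof}

\begin{lemma}[Asymptotic normality of the leading term]\label{Lclt}
We have $h^\top Q(0)\vartheta=O_P(\epsilon)$. If (\ref{deloc}) holds, then $h^\top Q(0)\vartheta/\sigma_a\toD\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
Put $X_i=X_i(h)$, $Y_i=X_i(\vartheta)$ and $\ell=\Gamma h=B\Psi^{-1}a$. By Lemmas \ref{Lstd}(IV) and \ref{Lfour}, the sum $\sum_i\eta_i(h^\top z_i)(z_i^\top\vartheta)$ is $O_*(1/n+\sqrt m/n^{3/2})=O_*(\epsilon^2)$. Since $\Gamma\vartheta=0$, (\ref{hoeff}) gives
\[
h^\top Q(0)\vartheta=T_1+T_2+O_*(\epsilon^2),\qquad T_1=\sum_j\ell^\top Y_j,\qquad T_2=\sum_{i\ne j}X_i^\top Y_j .
\]
The variables $T_1$ and $T_2$ are centered and uncorrelated. By Lemma \ref{Lfour},
\[
\E T_1^2=\|\ell\|^2\,\vartheta^\top\Omega\vartheta+\sum_i(\ell^\top\Gamma D_i\vartheta)^2+O(\|\ell\|_\infty^2/n).
\]
Here $\|\ell\|^2=a^\top\Psi^{-1}a$ and $\ell^\top\Gamma D_i\vartheta=\sum_sa_s\theta_s(d_{is}-d_{i0})$. The same lemma shows that, for bounded $k_1,k_2$, the matrix $\E X_i(k_1)X_i(k_2)^\top$ differs from $(k_1^\top D_i\Sigma D_ik_2)I_m$ by $O(n^{-2})$ in nuclear norm. Therefore
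\begin{align*}
\E T_2^2&=\sum_{i\ne j}\big\{\tr(\E X_iX_i^\top\,\E Y_jY_j^\top)+\tr(\E Y_iX_i^\top\,\E Y_jX_j^\top)\big\}\\
&=m\,(h^\top\Omega h)(\vartheta^\top\Omega\vartheta)+m(h^\top\Omega\vartheta)^2+O(n^{-2}+mn^{-3}).
\end{align*}
So $\E(T_1+T_2)^2=O(\epsilon^2)$, and it equals $\sigma_a^2\{1+o(1)\}$ under (\ref{deloc}).

Write $T_1+T_2=\sum_jM_j$, with martingale differences
\[
M_j=Y_j^\top U_j+X_j^\top V_j,\qquad U_j=\ell+\sum_{i<j}X_i,\qquad V_j=\sum_{i<j}Y_i .
\]
As in Lemma \ref{Lnorm}, $U_j$ and $V_j$ are $O_*(\mu)$, also with one summand deleted. Hence $M_j=O_*(\mu/n)$ and $\sum_j\E M_j^4=O(\epsilon^4/n)$.

The conditional variance of $M_j$ given the past is a quadratic form in $(U_j,V_j)$ whose matrix is nonrandom with norm $O(n^{-2})$. Delete $(X_i,Y_i)$ for one $i<j$. The cross term in the resulting change is $O_*(n^{-2}\mu/n)$ by independence, and the square term is $O_*(n^{-2}m/n^2)$. Both are $O_*(\mu^2/n^3)$. By Lemma \ref{Lstd}(IV), the sum of the $N$ conditional variances differs from its mean by $O_*(\epsilon^2/\sqrt n)$.

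After division by $\sigma_a$, the fourth moments therefore sum to $o(1)$ and the conditional variances sum to $1+o_P(1)$. The martingale central limit theorem \citep[Corollary 3.1]{hall1980} completes the proof.
\end{proof}

\subsection{Proof of the theorem in section 2}

We first record two facts that are also used in the next subsection. By Lemma \ref{Lnorm},
\begin{equation}
\hat\Gamma^\top\hat\Gamma=Q(0)+m\hat\Omega=\Phi+m\Omega+O_*(\delta\mu^2).\label{gram}
\end{equation}
Outside a rare event, $Q_{xx}(\kappa)\succeq Q_{xx}(0)\succeq I/(2K)$ for all $\kappa\ge0$, and also $\check\theta=\tilde\theta(\kappa_*)$ and $\check\phi=\phi(\kappa_*)$. With $f=(\check\theta^\top,-1)^\top$, we then have $\{Q(\kappa)f\}_x=(\kappa-\kappa_*)(\hat\Omega f)_x$. That is,
\begin{equation}
\tilde\theta(\kappa)=\check\theta+(\kappa_*-\kappa)\,Q_{xx}(\kappa)^{-1}(\hat\Omega f)_x.\label{path}
\end{equation}

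\begin{proof}[Proof of Theorem \ref{thm1}]
The bound on $b$ follows from $\|\Omega\|\le C/n$ and $0\le\pi_s\le p/n$. By (\ref{gram}) and $R_{xx}=\Psi^{-1}+O_*(\delta)$,
\[
\kappa_*=p+m\,\tr(\Psi^{-1}\Omega_{xx})+O(n\delta^3).
\]
Lemmas \ref{Lnorm} and \ref{Llin} give $Q_{xx}(0)^{-1}(\hat\Omega f)_x=\Psi^{-1}(\Omega\vartheta)_x+O_P(\delta/n)$. By (\ref{lamexp}),
\[
\check\theta=L\check\theta+\diag(\pi_1-\pi_0,\dots,\pi_p-\pi_0)\,\theta+O_P(\delta^3).
\]
Substituting these in (\ref{path}) with $\kappa=0$ yields $\BEE=L\check\theta+b+O_P(\delta^3)$. By Lemma \ref{Llin},
\[
a^\top(\BEE-\theta)=-h^\top Q(0)\vartheta+a^\top b+O_P(\delta\epsilon+\delta^3).
\]
Since $\delta^2=(p\epsilon)\epsilon$ and $\delta\to0$, all three statements follow from Lemma \ref{Lclt}.
\end{proof}

\subsection{Proofs of theorems in section 3}

\begin{proof}[Proof of Theorem \ref{thm2}]
Work outside the rare event above. Since $\phi$ is nonincreasing, $\kappa-\phi(\kappa)$ increases with slope at least one. By Lemma \ref{Lquad},
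\[
|\hat\kappa-\kappa_*|\le|\phi(\kappa_*)-\kappa_*|=O_P(n\delta\epsilon).
\]
Now (\ref{path}) gives $\|\DA-L\check\theta\|=O_P(\delta\epsilon)$. Both parts follow from Lemmas \ref{Llin} and \ref{Lclt}, together with $\|L-I\|=O(\delta^2)$ and $\sigma_a\asymp\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We have $\hat\kappa/n=O_P(\delta^2)$. Hence $\hat h-h$, $\hat\vartheta-\vartheta$ and $n(\hat\Omega-\Omega)$ are all $O_P(\delta)$. By (\ref{gram}),
\[
\|\hat\Gamma\hat h\|^2=a^\top\Psi^{-1}a+m\,h^\top\Omega h+O_P(\delta\mu^2).
\]
Each inner sum in the last term of (\ref{sigma}) is at most $\|\theta\|/n$ in absolute value, and it changes by at most $\|\DA-\theta\|/n$ when $\theta$ is estimated. Thus $\hat\sigma_a^2-\sigma_a^2=O_P(\delta\epsilon^2)$, which proves the first assertion.

Given the $z_i$, the vectors $\hat\gamma_j^*$ are independent and centered, with covariance $\hat\Omega$ and sub-Gaussian norm at most $C\|\hat\Omega\|^{1/2}$. Lemma \ref{Lstd}(I) and a net give
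\[
\|\hat\Omega_M-\hat\Omega\|=O_P\big(n^{-1}\sqrt{p/M}\big).
\]
By the assumptions on $M$, this is both $o_P(1/n)$ and $o_P(\epsilon/m)$. Uniformly in $\kappa\in[0,m]$, the replacement therefore changes $Q(\kappa)$ by $o_P(\epsilon)$ and $\phi(\kappa)$ by $o_P(p\mu^2\epsilon)=o_P(n\epsilon)$. Both roots of (\ref{kappa}) lie in $[0,m]$, so by the slope bound they differ by $o_P(n\epsilon)$. Consequently $Q(\hat\kappa)$ and $\DA$ change by $o_P(\epsilon)$, and $\hat\sigma_a^2$ changes by $o_P(\epsilon^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
\emph{A family of priors.} Let $d=p-1$, $0<\tau\le1/4$ and $\varphi=\tau/(1-\tau)$. For $\varsigma=\pm1$ and $\xi\in\{\pm\sqrt{\tau/d}\}^d$, put
\[
H=\begin{pmatrix}1&\varsigma\xi^\top&0\\ \varsigma\xi&I_d&\xi\\ 0&\xi^\top&\varphi\end{pmatrix},\qquad
\theta=\begin{pmatrix}-\varsigma\varphi\\ \xi/(1-\tau)\end{pmatrix}.
\]
Then $H\vartheta=0$, $\|\theta\|\le1$ and $\|H\|\le2$, and the eigenvalues of $H_{xx}$ lie in $[1/2,3/2]$. Draw the rows of $B$ independently from $\mathcal N(0,H_{xx}/m)$, so that the rows of $\Gamma$ are $\mathcal N(0,H/m)$. Take $e_i\sim\mathcal N(0,4I-H)$, which satisfies (C2).

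The singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \citep[Corollary 5.35]{vershynin2010}. With $t=\sqrt m/4$, this shows that (C3) fails with prior probability at most $2e^{-m/32}\le1/8$.

Condition on the genotype matrix $G$ and integrate out $B$. Let $\nu_1,\dots,\nu_N\ge-1$ be the eigenvalues of $GG^\top/m-I$. In the corresponding eigenbasis, the rows of the trait matrix are independent $\mathcal N(0,4I+\nu_iH)$. The diagonal of this covariance does not depend on $(\varsigma,\xi)$. After each coordinate is standardized, the covariance becomes $I+A_{i,\xi}$, where $A_{i,\xi}=w_i\xi^\top+\xi w_i^\top$. Here $\xi$ is padded with zeros in the first and last coordinates, and $w_i$ is supported on those two coordinates, with
\[
\psi_i:=\|w_i\|^2=\frac{\nu_i^2}{4+\nu_i}\Big(\frac1{4+\nu_i}+\frac1{4+\nu_i\varphi}\Big).
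\]
We claim that
\begin{equation}
\psi_i\tau<1,\qquad \frac{\psi_i}{1-\psi_i\tau}\le\frac{\nu_i^2}{4+\nu_i}.\label{psi}
\end{equation}
If $\nu_i\ge0$, the bracket is at most $2/(4+\nu_i\varphi)$. Also $\psi_i\le1+\nu_i/(4+\nu_i\varphi)$, so $1-\psi_i\tau\ge4(1-\tau)/(4+\nu_i\varphi)\ge3/(4+\nu_i\varphi)$. If $\nu_i<0$, the bracket is at most $2/3$ and $\psi_i\tau\le1/18$. This proves (\ref{psi}).

Let $W=\sum_i\nu_i^2/(4+\nu_i)$. It is at most $\|GG^\top/m-I\|_F^2$, and also at most $N+\tr(GG^\top)/m$. Hence
\begin{equation}
\E W\le C\min(N^2/m,N)\le C\epsilon^{-2}.\label{W}
\end{equation}

\emph{Part (i).} Fix $\varsigma=1$. For $A=A_{i,\xi}$ we have $A^3=\psi_i\tau A$, and
\[
\det(I+A)=1-\psi_i\tau,\qquad (I+A)^{-1}=I-\frac{A-A^2}{1-\psi_i\tau}.
\]
The conditional Kullback--Leibler divergence between the laws indexed by $\xi$ and $\tilde\xi$ is therefore
\[
\sum_i\frac{\psi_i\|\xi-\tilde\xi\|^2}{2(1-\psi_i\tau)}\le\frac W2\|\xi-\tilde\xi\|^2 .
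\]
Take $\tau=c_1\min(1,\delta^2)$. If $\xi$ and $\tilde\xi$ differ in one sign, the unconditional divergence is at most $2\tau\E W/d\le Cc_1$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$.

Let $\xi$ be uniform. By Assouad's lemma \citep[Theorem 2.12]{tsybakov2009}, the expected number of wrong signs among $\bar\theta_2,\dots,\bar\theta_p$ is at least $d/4$. The event that (C3) fails accounts for at most $d/8$ of this. The number of wrong signs, multiplied by $\tau/d$, is at most $\min(1,\|\bar\theta-\theta\|^2)$. So the supremum in (i) is at least $\tau/8$.

\emph{Part (ii).} Let $P_\varsigma$ be the law of the data when $\xi$ is uniform. Let $P_0$ be the law obtained by setting every $A_{i,\xi}$ to zero; it does not depend on $\varsigma$. For symmetric matrices $A,\tilde A$ of norm less than one, the likelihood ratios of $\mathcal N(0,I+A)$ and $\mathcal N(0,I+\tilde A)$ with respect to $\mathcal N(0,I)$ have expected product $\det(I-A\tilde A)^{-1/2}$. Here $\|A_{i,\xi}\|^2=\psi_i\tau<1$, and $\det(I-A_{i,\xi}A_{i,\tilde\xi})=(1-\psi_i\xi^\top\tilde\xi)^2$. Let $\tilde\xi$ be an independent copy of $\xi$. By (\ref{psi}) and $|\xi^\top\tilde\xi|\le\tau$, the conditional chi-square divergence satisfies
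\[
1+\chi^2(P_\varsigma,P_0\mid G)=\E_{\xi,\tilde\xi}\prod_i(1-\psi_i\xi^\top\tilde\xi)^{-1}\le\E_{\xi,\tilde\xi}\exp\big(W|\xi^\top\tilde\xi|\big).
\]
The variable $\sqrt d\,\xi^\top\tilde\xi/\tau$ is a standardized sum of random signs, and so is sub-Gaussian uniformly in $d$. The right side thus tends to one, uniformly in $d$, as $W\tau/\sqrt d\to0$.

Take $\tau=c_2\min(1,\delta\epsilon)$. By (\ref{W}), $\E W\tau/\sqrt d\le Cc_2$. For small $c_2$, Markov's inequality shows that $P_{+1}$ and $P_{-1}$ are each within total variation distance $1/8$ of $P_0$. Under these two laws $\theta_1=\mp\varphi$. So the average of the two probabilities of $|\bar\theta_1-\theta_1|\ge\varphi$ is at least $3/8$. Removing the event that (C3) fails leaves at least $1/4$. Since $\varphi\ge\tau$, this proves (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bellec and Zhang(2022)]{bellec2022}
Bellec, P.~C. and C.-H. Zhang (2022). De-biasing the lasso with degrees-of-freedom adjustment. {\em Bernoulli} 28, 713--743.

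\bibitem[Belloni et~al.(2022)]{belloni2022}
Belloni, A., C.~Hansen, and W.~Newey (2022). High-dimensional linear models with many endogenous variables. {\em Journal of Econometrics} 228, 4--26.

\bibitem[Burgess and Thompson(2015)]{burgess2015}
Burgess, S. and S.~G. Thompson (2015). Multivariable Mendelian randomization: the use of pleiotropic genetic variants to estimate causal effects. {\em American Journal of Epidemiology} 181, 251--260.

\bibitem[Cai and Guo(2017)]{cai2017}
Cai, T.~T. and Z.~Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. {\em The Annals of Statistics} 45, 615--646.

\bibitem[Chao et~al.(2012)]{chao2012}
Chao, J.~C., N.~R. Swanson, J.~A. Hausman, W.~K. Newey, and T.~Woutersen (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. {\em Econometric Theory} 28, 42--86.

\bibitem[El~Karoui et~al.(2013)]{elkaroui2013}
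El~Karoui, N., D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu (2013). On robust regression with high-dimensional predictors. {\em Proceedings of the National Academy of Sciences} 110, 14557--14562.

\bibitem[Gold et~al.(2020)]{gold2020}
Gold, D., J.~Lederer, and J.~Tao (2020). Inference for high-dimensional instrumental variables regression. {\em Journal of Econometrics} 217, 79--111.

\bibitem[Hall and Heyde(1980)]{hall1980}
Hall, P. and C.~C. Heyde (1980). {\em Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Inoue and Solon(2010)]{inoue2010}
Inoue, A. and G.~Solon (2010). Two-sample instrumental variables estimators. {\em The Review of Economics and Statistics} 92, 557--561.

\bibitem[Koltchinskii et~al.(2020)]{koltchinskii2020}
Koltchinskii, V., M.~L\"offler, and R.~Nickl (2020). Efficient estimation of linear functionals of principal components. {\em The Annals of Statistics} 48, 464--490.

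\bibitem[Lin et~al.(2024)]{lin2024}
Lin, L., F.~Su, W.~Mou, P.~Ding, and M.~J. Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

\bibitem[Mikusheva and Sun(2022)]{mikusheva2022}
Mikusheva, A. and L.~Sun (2022). Inference with many weak instruments. {\em The Review of Economic Studies} 89, 2663--2686.

\bibitem[Nagar(1959)]{nagar1959}
Nagar, A.~L. (1959). The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations. {\em Econometrica} 27, 575--595.

\bibitem[Schur et~al.(2026)]{schur2026}
Schur, F., N.~Pfister, P.~Ding, S.~Mukherjee, and J.~Peters (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

\bibitem[Silverstein and Bai(1995)]{silverstein1995}
Silverstein, J.~W. and Z.~D. Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. {\em Journal of Multivariate Analysis} 54, 175--192.

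\bibitem[Tse(2026)]{tse2026}
Tse, J. (2026). Comparing two-sample IV estimators under weak instruments. arXiv:2611.19690.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vershynin(2010)]{vershynin2010}
Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wu et~al.(2024)]{wu2024}
Wu, Y., H.~Kang, and T.~Ye (2024). A more robust approach to multivariable Mendelian randomization. arXiv:2402.00307.

\bibitem[Yang et~al.(2023)]{yang2023}
Yang, Y., N.~Lorincz-Comi, and X.~Zhu (2023). Unbiased estimation and asymptotically valid inference in multivariable Mendelian randomization with many weak instrumental variables. arXiv:2301.05130.

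\bibitem[Ye et~al.(2021)]{ye2021}
Ye, T., J.~Shao, and H.~Kang (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. {\em The Annals of Statistics} 49, 2079--2100.

\bibitem[Zhao et~al.(2020)]{zhao2020}
Zhao, Q., J.~Wang, G.~Hemani, J.~Bowden, and D.~S. Small (2020). Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. {\em The Annals of Statistics} 48, 1742--1769.

\bibitem[Zhu et~al.(2015)]{zhu2015}
Zhu, X., T.~Feng, B.~O. Tayo, et~al. (2015). Meta-analysis of correlated traits via summary statistics from GWASs with an application in hypertension. {\em The American Journal of Human Genetics} 96, 21--36.

\end{thebibliography}

\end{document}
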